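# Alternating Projection for Multi-distance Support Matrix Machines Can Stall at Chance Level

Claude

*Autonomous unpublished manuscript*

**Abstract** The multi-distance support matrix machine (MDSMM) of Ye and Han is trained by alternating between two support vector problems. We show that this algorithm can lose the whole statistical advantage of the model. We take two balanced classes of $n\times n$ matrices with opposite means of fixed norm and standard Gaussian noise, and let $n\to\infty$. The cost $C$ is at least a specified multiple of $1/n$, which includes every fixed cost. Suppose that the mean has zero row and column sums and that the sample size satisfies $n\ln^8 n\le N\le n^2/\ln^8 n$. Then, with high probability, the algorithm never moves after its first loop, and its test error tends to $1/2$. If the mean also occupies boundedly many rows, every global minimizer of the same objective attains the Bayes error, and one can be found by second-order cone programming. The algorithm recovers when $N\gg n^2$, so the exponent 2 is exact. For a random mean in a single row and $N=n^\gamma$, its error tends to $1/2$ for $1<\gamma<4/3$ and to the Bayes error for $4/3<\gamma<3/2$.

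**Keywords** Multi-distance support matrix machine · Alternating projection · Lower bounds · Support vector proliferation

## 1 Introduction

Matrix classifiers use rows and columns to learn from fewer examples than a support vector machine (SVM) on the vectorized input. They may impose a rank constraint (Tao et al. 2007) or a nuclear norm penalty (Luo et al. 2015); see Kumari et al. (2023) for a review. Ye and Han (2018) proposed MDSMM, which learns one weight for each row and column together with a full regression matrix. They argue for a faster learning rate through bounds on the hypothesis class, and they train the model by alternating projection. They report convergence in tens of iterations and leave open how much is lost by not reaching a global optimum.

Block coordinate descent has long been known to stop at non-optimal points of some nonsmooth functions (Warga 1963; Tseng 2001). Such examples do not say whether stalling is typical or whether it harms prediction. For the square loss, alternating minimization over a Hadamard product is an effective way to compute sparse estimators (Hoff 2017). Its statistical behavior in such bilinear models has been determined when each step uses fresh samples (Chandrasekher et al. 2022; Kaushik et al. 2024). We know of no earlier statistical analysis of the MDSMM algorithm, which uses the hinge loss and reuses one sample.

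Our starting point is that, in high dimension, nearly all training points of an SVM lie exactly on the margin (Hsu et al. 2021; Ardeshir et al. 2021; Wang and Thrampoulidis 2022). We show that these points lock the row and column weights. Any change of the weights, other than rescaling, pushes a constant fraction of them inside the margin. This happens even when the change points towards the Bayes classifier.

The table lists the ranges we prove for $N=n^\gamma$. The data are balanced Gaussian classes of $n\times n$ matrices with means $\pm M$, and the cost satisfies (3) below.

| Signal $M$ | Algorithm: error $\to1/2$ | Algorithm: Bayes error | Global minimizer: Bayes error |
|---|---|---|---|
| Boundedly many rows, zero row and column sums | $1<\gamma<2$ | $\gamma>2$ | $1<\gamma<2$ |
| Random, in one row | $1<\gamma<4/3$ | $4/3<\gamma<3/2$ | $1<\gamma<2$ |

Thus the faster rate is real for the model. At these costs, however, no sharper analysis can transfer it to the algorithm.

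Sect. 2 describes the problem. Sect. 3 gives the lower bound, the comparison with global minimizers and the sharpness of the exponents. Sect. 4 concludes. The longer proofs are in the appendix.

## 2 Description

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_{\max}$ for the largest absolute entry. The Hadamard product is $\circ$, and $\Sigma(B)$ is the sum of the entries of $B$. The matrix $B_T$ agrees with $B$ on a set $T$ of entries and vanishes elsewhere. A *line* is a row or a column, and lines are numbered $1,\dots,2n$.

For $w\in\mathbb R^{2n}$, let $G(w)$ be the matrix with entries $w_r+w_{n+c}$. Define $A$ by $\delta^\top Aw=\langle G(\delta),G(w)\rangle$. The kernel of $G$ is spanned by $(\mathbf 1,-\mathbf 1)$, and $\mathcal U$ denotes its orthogonal complement. On $\mathcal U$,
$$A=n(I+uu^\top),\qquad u=\mathbf 1/\sqrt{2n}.$$

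We put $L=\ln n$ and write $\Phi$ for the standard normal distribution function. The symbol $\lesssim$ hides constants independent of $n$, $N$ and $C$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Random quantities converge in probability.

### 2.2 Problem Formulation and Related Works

The MDSMM objective is
$$F(w,Z,b)=\tfrac12\|w\|^2\|Z\|^2+C\sum_{i=1}^N\big[1-y_i(\langle W,X_i\rangle+b)\big]_+,\qquad W=G(w)\circ Z. \tag{1}$$
A *$w$-step* minimizes (1) over $(w,b)$, and a *$Z$-step* minimizes it over $(Z,b)$. *The algorithm* is that of Ye and Han (2018, Table 1). It starts from the all-ones matrix $Z$, and each loop is a $w$-step followed by a $Z$-step. Both steps commute with the rescaling $(w,Z)\mapsto(tw,Z/t)$, so we may normalize $w$.

Let $N$ be even, with $N/2$ labels of each sign, and let
$$y_iX_i=M+\Xi_i,\qquad \|M\|=\theta .$$
Here $\theta>0$ is fixed and the $\Xi_i$ are independent standard Gaussian $n\times n$ matrices. The test error of $\operatorname{sgn}(\langle W,X\rangle+b)$ is
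$$\operatorname{err}(W,b)=\frac12\sum_\pm\Phi\Big(\frac{-\langle W,M\rangle\pm b}{\|W\|}\Big),\qquad\text{so}\qquad \Big|\operatorname{err}-\frac12\Big|\le\frac{|\langle W,M\rangle|}{\|W\|}. \tag{2}$$
The Bayes error is $\varepsilon_*=\Phi(-\theta)$. Our conditions on the cost and the sample size are
$$C\ge \frac{2}{n\varepsilon_*}, \tag{3}$$
$$nL^8\le N\le n^2/L^8. \tag{4}$$
Every fixed $C>0$ satisfies (3) for large $n$. Finally, let $s\in\mathcal U$ be the vector of line sums of $M$, and put $\sigma=\|s\|+|\Sigma(M)|$.

### 2.3 Convex Form of MDSMM

Let $\Omega(W)=\min\{\|w\|\|Z\|:G(w)\circ Z=W\}$. The following formula places $\Omega$ among the structured sparsity norms of Micchelli et al. (2013).

**Proposition 1** *With the minimum taken over probability vectors $\pi\in\mathbb R^{2n}$, and with $0/0=0$,*
$$\Omega(W)^2=\min_\pi\sum_{r,c}\frac{W_{rc}^2}{\pi_r+\pi_{n+c}+2\sqrt{\pi_r\pi_{n+c}}}.$$
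*Hence $\Omega$ is a norm, and minimizing (1) is equivalent to a second-order cone program of polynomial size.*

*Proof* Normalize $\|w\|=1$. Replacing the coordinates of $w$ by their absolute values decreases no $|G(w)_{rc}|$, so we may take $w_j=\sqrt{\pi_j}$. This gives the formula. The denominators are concave, and $x^2/t$ is jointly convex and decreasing in $t>0$. Thus $\Omega^2$ is convex, and it is also positive definite and homogeneous of degree two. The quotients and geometric means are expressed by hyperbolic constraints. ∎

Taking $w=u$ gives $\Omega(W)^2\le\frac n2\|W\|^2$. Taking $w$ to be an indicator vector gives $\Omega(M)^2\le k\theta^2$ when $M$ is supported on $k$ lines.

## 3 Generalization Bounds

### 3.1 Lower Bounds for Diffuse Weights

We first describe a large set of weights that the algorithm cannot leave.

**Definition 1** A unit vector $w\in\mathcal U$ is *diffuse* if, with $\tau=w^\top Aw\in[n,2n]$:

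- (D1) $\|w\|_{\max}\le L^{-2}\sqrt{n/N}$, and at most $N/(nL)$ coordinates satisfy $|w_j|>L/\sqrt n$;
- (D2) $\|Aw-\tau w\|\le\sqrt N/L$;
- (D3) each line of $G(w)$ has at most $n/10$ entries of absolute value below $1/(20\sqrt n)$.

**Theorem 1** *Assume (3) and (4), and let $M$ be any signal of norm $\theta$. W.h.p. the following holds for all diffuse $w$ simultaneously. If $(Z,b)$ is the result of the $Z$-step at $w$, then the $w$-step at $Z$ returns exactly $w$, and*
$$\Big|\operatorname{err}(G(w)\circ Z,b)-\frac12\Big|\lesssim\sqrt N\,\|w\|_{\max}^2 .$$

*Proof* See Appendix A. ∎

Because the statement is uniform, it applies to weights computed from the same sample.

### 3.2 Lower Bounds for Alternating Projection

Let $w^{(1)}$ be the result of the first $w$-step.

**Lemma 1** *Suppose that $\sigma\sqrt N=o(n)$. There are independent standard Gaussian vectors $g,g'\in\mathbb R^{2n}$ and random scalars $\rho_1,\rho_2$ with $\rho_1^2+\rho_2^2\to1$ such that, w.h.p.,*
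$$\frac{w^{(1)}}{\|w^{(1)}\|}=\frac{\rho_1(\sqrt{N/n}\,s+g)+\rho_2g'}{\sqrt{2n}}+z,\qquad\|z\|\lesssim\sqrt{L/n}. \tag{5}$$
*The component of this vector along $u$ is $O(\sqrt{L/n})$. Under (4), also $\rho_1\gtrsim L^{-1/2}$ w.h.p.*

*Proof* The solution lies in $\mathcal U$, and we work in that space. The line sums of $y_iX_i$ have mean $s$ and covariance $A$. Write them as $A^{1/2}\zeta_i$, where $\zeta_i\sim\mathcal N(\nu,I)$ and $\nu=A^{-1/2}s$. Since $|\langle s,u\rangle|\le\sigma\sqrt{2/n}$, we have $\|\nu-s/\sqrt n\|\le\sigma/n$. In the variable $p=A^{1/2}w$, the first step minimizes
$$\tfrac n2\|p\|^2-\tfrac n4\langle p,u\rangle^2+C\sum_i[1-\langle p,\zeta_i\rangle-y_ib]_+ .$$
Let $p^*$ be the minimizer when the second term is deleted. The original objective, minimized over $b$, is $(n/2)$-strongly convex and has the subgradient $-\frac n2\langle p^*,u\rangle u$ at $p^*$. Its minimizer is therefore within $|\langle p^*,u\rangle|$ of $p^*$, and
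$$\|\sqrt n\,w^{(1)}-p^*\|\le2|\langle p^*,u\rangle|. \tag{6}$$

Let $\bar\zeta$ be the sample mean and $f=\bar\zeta/\|\bar\zeta\|$. The classes are balanced, so the hinge sum is at least $N(1-\langle p,\bar\zeta\rangle)$. Equality holds if $b=0$ and all $\langle p,\zeta_i\rangle\le1$. Small multiples of $f$ thus improve on zero, and $p^*\ne0$ almost surely.

The centered sample is rotation invariant and independent of $\bar\zeta$. Hence $p^*/\|p^*\|=\rho f+\sqrt{1-\rho^2}f'$, where, given $\bar\zeta$, the vector $f'$ is uniform on the unit sphere of $\mathcal U\cap f^\perp$. Realize $\sqrt N(\bar\zeta-\nu)$ as a projection of $g$, and $f'$ as a normalized projection of $g'$. These projections change $g$ and $g'$ by $O(\sqrt L)$, and $\|\sqrt N\nu\|=o(\sqrt n)$. This proves (5) for $p^*$, with $\rho_1=(1+o(1))\rho$. The right side of (5) has component $O(\sqrt{L/n})$ along $u$, so (6) transfers the expansion to $w^{(1)}$.

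Now assume (4). W.h.p. $\max_i|\langle f,\zeta_i\rangle|\le3\sqrt L$. By the Vapnik–Chervonenkis (VC) inequality, w.h.p., for every $p$ each class has at least $N/20$ points with $\langle p,\zeta_i\rangle\le-\|p\|$. One class has $y_ib\le0$, and the optimal value is at most $CN$, so $\|p^*\|\le20$. Comparing $p^*$ with the point $\|p^*\|f/(60\sqrt L)$, $b=0$, gives $\rho\ge1/(60\sqrt L)$. ∎

**Theorem 2** *Assume (3), (4) and $\sigma=O(1)$.*

*(a) If $\sigma N=o(n^{3/2}/L^2)$, then w.h.p. $w$ and $Z$ never change after the first loop.*

*(b) If $\sigma^4N^3=o(n^4)$, then the same holds and the test error of the algorithm tends to $1/2$.*

*Proof* We check that the vector $w$ in (5) is diffuse.

Apart from the multiple of $s$, each coordinate is $O(\sqrt{L/n})$. Therefore
$$\|w\|_{\max}\lesssim\sigma\sqrt N/n+\sqrt{L/n},$$
and only $O(\sigma^2N/(nL^2))$ coordinates exceed $L/\sqrt n$. Under (a), this gives (D1).

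Next, $\|Aw-\tau w\|\le\|Aw-nw\|=n|\langle w,u\rangle|\lesssim\sqrt{nL}$, which gives (D2).

For (D3), apply the VC inequality for half-planes to the pairs $(g_j,g'_j)$. In either half of the coordinates, any interval of length $0.2$ contains at most $(0.08+o(1))n$ of the numbers $\rho_1g_j+\rho_2g'_j$. The remaining part of $\sqrt{2n}\,w$ has norm $o(\sqrt n)$, so it moves only $o(n)$ coordinates by more than $0.02$. The small entries in a line of $G(w)$ correspond to coordinates of $\sqrt{2n}\,w$ in one interval of length $\sqrt2/10<0.16$. This gives (D3), and Theorem 1 proves (a).

Under (b) we have $\sigma N=o(nN^{1/4})$, so (a) applies by (4). Moreover,
$$\sqrt N\|w\|_{\max}^2\lesssim\sigma^2N^{3/2}/n^2+L\sqrt N/n\to0 .\qquad∎$$

*Remark 1* A uniformly random unit vector in $\mathcal U$ has the form (5) with $s=0$. So, under (3) and (4), w.h.p. a fraction $1-o(1)$ of that sphere consists of exact fixed points, whatever the signal. The vector $u$ is also diffuse. Hence starting from equal weights and reversing the two steps returns an ordinary linear SVM, whose error tends to $1/2$.

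### 3.3 Upper Bounds for Global Minimizers

For $0<c\le\infty$, let $\psi_c(x)=\max_{0\le a\le c}(ax-a^2/2)$. For $\psi=\psi_c$ or $\psi(x)=[x]_+$, define
$$\mathcal R(m,v,b)=\tfrac12\sum_\pm\mathbb E\,\psi(1-m\pm b+vh),\qquad h\sim\mathcal N(0,1).$$
A classifier corresponds to the point $(m,v,b)=(\langle W,M\rangle,\|W\|,b)$ of the cone $|m|\le\theta v$.

**Lemma 2** *On this cone, $\mathcal R$ is convex and is at least a positive multiple of $1+v+|b|$. Its minimum $\mathcal R_*$ is attained at a single point, which has the form $(\theta v_*,v_*,0)$ with $v_*>0$.*

*Proof* Convexity is clear. When $h\ge\theta+1$, one of the two arguments is at least $1+v+|b|$, and $\psi(x)\ge\psi(1)x$ for $x\ge1$. This gives the lower bound.

If $v=0$, then $\mathcal R\ge\psi(1)$. But $v\mapsto\mathcal R(\theta v,v,0)$ starts at $\psi(1)$ with derivative $-\theta\psi'(1)<0$, so minimizers have $v>0$. For $v>0$, the function is strictly decreasing in $m$, and it is even and strictly convex in $b$. Hence $m=\theta v$ and $b=0$. It is strictly convex along this ray: for two distinct positive values of $v$, the arguments $1-v(\theta-h)$ have opposite signs with positive probability. ∎

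By (2), convergence to this point implies $\operatorname{err}\to\varepsilon_*$. The next proof follows the Moreau envelope method of Zhou et al. (2022).

**Theorem 3** *Suppose that $C\ge1/n$, $n\Omega(M)^2=o(N)$ and $N=o(n^2)$. Then the test error of every global minimizer of (1) tends to $\varepsilon_*$.*

*Proof* Passing to subsequences, assume that $c_n=2nC\to c\in[2,\infty]$, and take $\psi=\psi_c$.

We first bound the optimal value from above. Put $W_*=v_*M/\theta$ and $x_i=1-\langle W_*,y_iX_i\rangle$, and let $z_i$ be $x_i$ clipped to $[0,c_n]$. The $N\times n^2$ data matrix has smallest singular value $(1-o(1))n$. So there is $W'$ with $\langle W',y_iX_i\rangle=z_i$ for all $i$ and
$$\Omega(W')^2\le\tfrac n2\|W'\|^2\le(1+o(1))\|z\|^2/(2n).$$
Also $\Omega(W_*)=o(\sqrt{N/n})$ and $\psi_{c_n}(x_i)=z_i^2/2+c_n[x_i-z_i]_+$. By the triangle inequality, $(W_*+W',0)$ has objective value at most
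$$\frac N{2n}\big(\mathcal R_*+o(1)\big). \tag{7}$$

For the lower bound we use the Gaussian min-max theorem (Gordon 1985; Thrampoulidis et al. 2015). For compact index sets, continuous $f$ and independent standard Gaussian $h,H$, it states that
$$\Pr\Big\{\min_{W,b}\max_\alpha\Big[f-\sum_i\alpha_i\langle\Xi_i,W\rangle\Big]<t\Big\}\le2\Pr\Big\{\min_{W,b}\max_\alpha\big[f+\|W\|h^\top\alpha-\|\alpha\|\langle H,W\rangle\big]\le t\Big\}.$$
The offset is accommodated by treating a vanishing multiple of $b$ as one more entry of $W$. Take $\alpha\in[0,C]^N$ and $f=\frac12\Omega(W)^2+\sum_i\alpha_i(1-m-y_ib)$. The maximum on the left is then the objective.

W.h.p. each line of $H$ has squared norm at most $\tau_n/2$, where $\tau_n=2n(1+n^{-1/4})$. Then $\|G(w)\circ H\|^2\le\tau_n\|w\|^2$ for all $w$, and so
$$\|\alpha\|\langle H,W\rangle\le\tfrac12\Omega(W)^2+\tfrac12\tau_n\|\alpha\|^2 .$$
The maximum on the right is consequently at least $N\widehat{\mathcal R}/\tau_n$, where
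$$\widehat{\mathcal R}(m,v,b)=\frac1N\sum_i\psi_{c_n}(1-m-y_ib+vh_i).$$
These convex functions converge to $\mathcal R$ pointwise, hence uniformly on compact sets (Pollard 1991).

Fix $\epsilon>0$. By Lemma 2 and convexity there is $\Delta>0$ such that, w.h.p., $\widehat{\mathcal R}\ge\mathcal R_*+2\Delta$ at all points of the cone at distance at least $\epsilon$ from the minimizer. Exhaust the corresponding pairs $(W,b)$ by compact sets. The theorem shows that w.h.p. all of them have objective value at least $N(\mathcal R_*+\Delta)/(2n)$. By (7), none is optimal. ∎

**Corollary 1** *Assume (3) and (4). Let $M$ have zero line sums and be supported on boundedly many lines. Then the error of the algorithm tends to $1/2$, while that of every global minimizer tends to $\varepsilon_*$. This remains true if $C$ is selected in any way from a fixed finite set of positive numbers.*

*Proof* Apply Theorems 2 and 3, and take a union bound over the costs. ∎

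An example is the rank-one signal whose first two rows are $a$ and $-a$, where $a$ sums to zero. Since $\theta$ is arbitrary, $\varepsilon_*$ can be as small as desired.

### 3.4 Sharpness of the Exponents

**Theorem 4** *Assume (3).*

*(a) If $M$ has zero line sums and $N/n^2\to\infty$, the error of the algorithm tends to $\varepsilon_*$.*

*(b) Let $M$ be uniformly random among matrices of norm $\theta$ supported on the first row, and let $N=n^{\gamma+o(1)}$. The error of the algorithm tends to $1/2$ if $1<\gamma<4/3$, and to $\varepsilon_*$ if $4/3<\gamma<3/2$.*

*Proof* See Appendix B. ∎

*Remark 2* In both ranges of (b), the algorithm stalls after one loop. It succeeds above $4/3$ because the row sum alone has already given the informative row a large enough weight.

*Remark 3* Theorem 1 needs some lower bound on $C$. For sufficiently small $C$, every dual variable equals $C$ in both steps. The loop is then a power iteration on $w$, whose fixed directions are eigenvectors. We claim no failure in that range.

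## 4 Concluding Remarks

On square Gaussian data with cost (3), the MDSMM objective learns a signal supported on boundedly many lines from slightly more than $n$ examples. Alternating projection can remain at chance level until $N$ is within a logarithmic factor of $n^2$. Its convergence test is then satisfied exactly in the second loop, so fast convergence is no evidence of a good solution. The convex form in Proposition 1 avoids this loss.

The results are asymptotic, and the powers of the logarithm have not been optimized. Rectangular inputs and costs below (3) remain to be analyzed.

## Appendix

### A Proof of Theorem 1

Identify $n\times n$ matrices with vectors, and let $D_B$ be the map $V\mapsto B\circ V$. Let $\mathbb X=\mathbf 1M^\top+\Xi$ have rows $y_iX_i$. Put
$$e=\mathbf 1/\sqrt N,\qquad P=I-ee^\top,\qquad H=\Xi^\top e,\qquad Y=\sqrt NM+H .$$
We may write $\mathbb X=eY^\top+P\Gamma$, where $\Gamma$ is standard Gaussian and independent of $Y$.

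For $K\succ0$, let $\alpha(K)$ maximize $\mathbf 1^\top\alpha-\frac12\alpha^\top K\alpha$ over $\alpha\in[0,C]^N$ with $y^\top\alpha=0$. Set $\alpha(K)=0$ for other $K$. Adding the two optimality conditions shows that, for $K\succeq\frac n2I$ and $K'\succ0$,
$$\|\alpha(K)-\alpha(K')\|\le\tfrac2n\|(K-K')\alpha(K')\|. \tag{8}$$

Let $\mathcal B$ consist of the matrices $(G(\delta)\circ G(w))_{J^c}$, where $\|\delta\|,\|w\|\le1$ and $J$ is a union of lines. Fix an $n^{-10}$-net $\mathcal B_0\subset\mathcal B$ of size $e^{O(nL)}$, and put
$$\lambda(B)=1+\|B\|+\sqrt N\|B\|_{\max}.$$

**Lemma 3** *W.h.p. all of the following hold.*

*(i) For every $B\in\mathcal B$,*
$$\|\Xi D_B\Xi^\top-\Sigma(B)I\|_{\rm op}\lesssim\sqrt N\lambda(B),\qquad\|\Xi D_B\|_{\rm op}\lesssim\lambda(B),$$
$$\|\Xi(B\circ M)\|\lesssim\sqrt N\|B\|_{\max}+n^{-8},\qquad|\langle H,B\circ Y\rangle-\Sigma(B)|\lesssim\sqrt{nL}\,\lambda(B).$$

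*(ii) The operator norms of $\mathbb X,\Xi,\Gamma$ are $O(n)$, and that of $\mathbb X$ restricted to one line is $O(\sqrt N)$. Each line of $H$ has norm at most $2\sqrt n$, and $\|H\|_{\max}\lesssim\sqrt L$. Every subset $T$ of a line with $|T|\ge n/10$ has $\|Y_T\|\gtrsim\sqrt n$.*

*(iii) For every subset $T$ of a line and every $B\in\mathcal B_0$, the vector $\alpha'=\alpha(\mathbb XD_{B_{T^c}}\mathbb X^\top)$ satisfies $\|(\Gamma^\top P\alpha')_T\|\lesssim\sqrt{nL}\,\|P\alpha'\|$.*

*(iv) Let $\mathcal V$ be spanned by $B\circ Y$, for some $B\in\mathcal B_0$, and the matrices supported on some set of at most $2N/(nL)$ lines. Every unit $V\in\mathcal V$ has $\|\Gamma V\|\le2\sqrt N$. Within either class, the entries of $\Gamma V$ have mean $O(L^{-1/2})$, and their empirical distribution function is uniformly within $O(L^{-1/2})$ of $\Phi$.*

*Proof* We use standard Gaussian and VC estimates (Vershynin 2018). For a standard Gaussian vector $g$, Bernstein's inequality gives
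$$\Big|\sum_j a_j(g_j^2-1)\Big|\lesssim\|a\|\sqrt t+\|a\|_{\max}t$$
with probability at least $1-2e^{-t}$.

For the first two bounds in (i), apply this with $a=B$ and $a=B\circ B$ to $g=\Xi^\top z$. Here $z$ runs over a $1/4$-net of the unit sphere of $\mathbb R^N$, and $t$ is a large multiple of $N$. The third is a bound on the norm of one Gaussian vector, with the same $t$. For the fourth, write $\langle H,B\circ Y\rangle=\langle H,B\circ H\rangle+\sqrt N\langle H,B\circ M\rangle$ and let $t$ be a large multiple of $nL$. Take a union bound over $\mathcal B_0$. The norm bounds in (ii) extend these estimates to $\mathcal B$.

Those norm bounds are standard. For the last claim of (ii), each entry of $Y$ has absolute value below $1/40$ with probability at most $1/50$. So w.h.p. each line has at most $n/20$ such entries.

In (iii), $\alpha'$ is independent of the columns of $\Gamma$ indexed by $T$. Apply Gaussian concentration and a union bound over the $e^{O(nL)}$ pairs $(T,B)$.

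In (iv), condition on $Y$. There are $e^{O(nL)}$ subspaces, each of dimension $d\le2N/L+1$. For each, with probability $1-O(e^{-t})$, the restricted operator norm is at most $\sqrt N+\sqrt d+\sqrt{2t}$. With the same probability, the class means and the deviations of the distribution functions are $O(\sqrt{(d+t)/N})$, the latter by the VC inequality. Let $t$ be a large multiple of $nL$. ∎

From now on we work on this event. All estimates are uniform over diffuse $w$.

**The $Z$-step.** Put $Q=G(w)\circ G(w)$ and $\eta=\sqrt N\lambda(Q)/n$. We have $\Sigma(Q)=\tau$, $\|Q\|_{\max}\le4n/(NL^4)$ and $\|Q\|^2\le\tau\|Q\|_{\max}$. Hence $\eta\lesssim L^{-2}$.

The dual solution of the $Z$-step is $\alpha=\alpha(K)$, where $K=\mathbb XD_Q\mathbb X^\top$. By (3) and class balance, $\alpha(\tau I)=\mathbf 1/\tau$. Lemma 3(i) and (8) give
$$\|K-\tau I\|_{\rm op}\lesssim n\eta,\qquad\|\tau\alpha-\mathbf 1\|\lesssim\eta\sqrt N. \tag{9}$$
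Write $\alpha=a(e+\xi)$ with $\xi\perp e$. Then $a=(1+O(\eta))\sqrt N/\tau$ and $\|\xi\|\lesssim\eta$. The primal solution is
$$Z=a\,G(w)\circ R,\qquad W=a\,Q\circ R,\qquad R=\mathbb X^\top\alpha/a=Y+\Xi^\top\xi .$$

Let $m_i=y_i(\langle W,X_i\rangle+b)$ and $\mathcal I=\{i:0<\alpha_i<C\}$, so that $m_i=1$ on $\mathcal I$. Outside $\mathcal I$ we have $|\tau\alpha_i-1|\ge\max\{1,\tau\alpha_i/2\}$, because $C\tau\ge4$. Therefore
$$|\mathcal I^c|\lesssim\eta^2N,\qquad\|\alpha_{\mathcal I^c}\|\lesssim\eta\sqrt N/n. \tag{10}$$

The next lemma uses a leave-out argument in the style of El Karoui (2018).

**Lemma 4** *For a unit vector $\delta\in\mathcal U$, put $Q_\delta=G(\delta)\circ G(w)$ and $V=Q_\delta\circ R$. Then $\|V\|\gtrsim1+\|Q_\delta\|$.*

*Proof* Let $T$ be a subset of a line with $|T|\ge n/10$, and let $B\in\mathcal B_0$ approximate $Q$. Put $K'=\mathbb XD_{B_{T^c}}\mathbb X^\top$, $\alpha'=\alpha(K')$ and $S'=\mathbb X^\top\alpha'$. In operator norm,
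$$K-K'=\mathbb XD_{Q_T}\mathbb X^\top+O(n^{-8}).$$
Since $N\|Q\|_{\max}\le n\eta$, Lemma 3(ii) shows that (9) also holds for $K'$ and $\alpha'$. Now $S'=(e^\top\alpha')Y+\Gamma^\top P\alpha'$. Parts (ii) and (iii), with $\eta\sqrt L\to0$, give $\|S'_T\|\gtrsim a\sqrt n$. By (8),
$$\|aR_T-S'_T\|\lesssim\sqrt N\|\alpha-\alpha'\|\lesssim\eta\|S'_T\|+n^{-8}a .$$
Thus $\|R_T\|\gtrsim\sqrt n$ for every such $T$. It follows that, for some constant $c_1>0$, each line of $R$ has fewer than $n/10$ entries of absolute value below $c_1$.

Discard these entries and the small entries in (D3), at most $n/5$ per line in total. They contribute at most $2n/5$ to $\|G(\delta)\|^2\ge n$. The remaining entries give $\|V\|^2\ge3c_1^2/2000$.

Next, $\|Q_\delta\|^2\le4+4n\sum_jw_j^2\delta_j^2$. Indices with $\min\{|w_j|,|\delta_j|\}<10/\sqrt n$ contribute at most 200 to $n\sum_jw_j^2\delta_j^2$. Consider any other line $j$. At most $2n/25$ crossing lines $k$ have $\max\{|w_k|,|\delta_k|\}>5/\sqrt n$. So at least $n/2$ entries of $V$ in line $j$ have absolute value at least $c_1|w_j\delta_j|/4$. Summing over $j$ gives $\|Q_\delta\|^2\lesssim1+\|V\|^2$. ∎

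The classifier $W$ fits almost every training point. We now show that each orthogonal direction available to the $w$-step misclassifies many of them.

**Lemma 5** *Define $\kappa>0$ by $\Phi(-\theta-2\kappa)=0.7\varepsilon_*$. In Lemma 4, suppose that $\delta\perp w$, and put $t=\mathbb XV$. Then $\|t\|\lesssim\sqrt N\|V\|$, and each class has at least $\varepsilon_*N/3$ indices with $t_i\le-\kappa\|V\|$.*

*Proof* Let $J$ be the union of the lines with $|w_j|>L/\sqrt n$ or $\delta_j^2>nL/N$. There are at most $2N/(nL)$ of them. Put $B=(Q_\delta)_{J^c}$. Then $\|B\|\le3L$ and $\|B\|_{\max}\le4L^{3/2}/\sqrt N$, so $\lambda(B)\lesssim L^{3/2}$. By (D2), Cauchy–Schwarz and Lemma 4,
$$|\Sigma(B)|\le|\delta^\top(Aw-\tau w)|+\sqrt{2N/L}\,\|Q_\delta\|\lesssim\sqrt{N/L}\,\|V\|. \tag{11}$$

Let $B'\in\mathcal B_0$ approximate $B$, and put $V'=V_J+B'\circ Y$. This lies in a subspace of Lemma 3(iv), and $V-V'=D_B\Xi^\top\xi+O(n^{-8})$. Use Lemma 3(i), (11), $\eta\lambda(B)\to0$ and $\|V\|\gtrsim1$. They give
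$$\|V-V'\|=o(\|V\|),\qquad\|\mathbb X(V-V')\|=o(\sqrt N\|V\|).$$
Furthermore, $\mathbb XV'=\langle M,V'\rangle\mathbf 1+\langle H,V'\rangle e+P\Gamma V'$, and
$$|\langle H,V'\rangle|\lesssim\|H_J\|\|V\|+|\Sigma(B)|+\sqrt{nL}\,\lambda(B)=o(\sqrt N\|V\|).$$
The bound on class means in (iv) lets us remove $P$. Hence
$$\big\|t-\langle M,V'\rangle\mathbf 1-\Gamma V'\big\|=o(\sqrt N\|V\|).$$

The bound on $\|t\|$ now follows from (iv). In each class, a fraction $0.7\varepsilon_*-o(1)$ of the entries of $\Gamma V'$ are at most $-(\theta+2\kappa)\|V'\|$. Since $\langle M,V'\rangle\le\theta\|V'\|$, all but $o(N)$ of these indices have $t_i\le-\kappa\|V\|$. ∎

**The $w$-step.** Consider any competitor $(w',b')$, with margins $m'_i$. Write
$$w'=(1+\chi)w+\omega\delta+k,\qquad b'=(1+\chi)b+b'',$$
where $\omega\ge0$, $G(k)=0$, and $\delta\in\mathcal U$ is a unit vector orthogonal to $w$. Then
$$m'_i-m_i=\chi m_i+\omega at_i+y_ib''.$$

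Define $\beta$ from $\alpha$ as follows, leaving the coordinates outside $\mathcal I$ unchanged. In each class, the mass of $\alpha$ on $\mathcal I$ is $(1+o(1))N/(2\tau)$. Spread this mass evenly over the indices of that class in $\mathcal I$ with $t_i\le-\kappa\|V\|$. By Lemma 5, (10) and (3), each receives at most $(3/2+o(1))/(\tau\varepsilon_*)\le C$. Moreover,
$$\sum_i\beta_it_i\le-(\kappa-o(1))\frac N\tau\|V\|+\|\alpha_{\mathcal I^c}\|\|t\|<0 .$$
The class sums are preserved, and mass moves only between points with $m_i=1$. Thus
$$y^\top\beta=0,\qquad\sum_i\beta_im_i=\alpha^\top K\alpha=\|Z\|^2,\qquad C[1-m_i]_+=\beta_i(1-m_i).$$
Using $C[1-m'_i]_+\ge\beta_i(1-m'_i)$, we obtain
$$\begin{aligned}F(w',Z,b')-F(w,Z,b)&\ge\|Z\|^2\Big(\chi+\tfrac12\|w'-w\|^2\Big)-\chi\|Z\|^2-\omega a\sum_i\beta_it_i\\&\ge\tfrac12\|Z\|^2\|w'-w\|^2 .\end{aligned}$$
Since $Z\ne0$, the $w$-step returns $w$.

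**The error.** Lemma 4 with $\delta=w$ gives $\|W\|\gtrsim a$. By Lemma 3(i),
$$\frac{|\langle W,M\rangle|}a\le\sqrt N\langle M,Q\circ M\rangle+\|\Xi(Q\circ M)\|\,\|e+\xi\|\lesssim\sqrt N\|w\|_{\max}^2 .$$
Now (2) completes the proof. ∎

### B Proof of Theorem 4

**(a)** Use Lemma 2 with $\psi(x)=[x]_+$. Apply symmetrization and contraction to the functions $[a-y(\langle W,X\rangle+b)]_+$ with $|a|+\|W\|+|b|\le1$. Their expected uniform deviation is $O(n/\sqrt N)$. By homogeneity, the empirical hinge risk differs from $\mathcal R$ by $o(1+\|W\|+|b|)$, uniformly over all $(W,b)$.

Let $w=w^{(1)}/\|w^{(1)}\|$. Since $s=0$, its law is invariant under rotations of $\mathcal U\cap u^\perp$, and $\langle w,u\rangle\to0$ by Lemma 1. A coordinate of a uniform unit vector has density $O(\sqrt n)$. Therefore, uniformly over entries,
$$\Pr\{|G(w)_{rc}|<t/\sqrt n\}\lesssim t+o(1).$$
Take $t=(n^2/N)^{1/4}\to0$, and obtain $W^\circ$ from $v_*M/\theta$ by deleting these entries. By Markov's inequality, $\|W^\circ-v_*M/\theta\|\to0$. Also $W^\circ=G(w)\circ Z^\circ$ with $\|Z^\circ\|^2\le v_*^2n/t^2=o(CN)$.

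After the first loop, the objective is thus at most $CN(\mathcal R_*+o(1))$, and it never increases. The uniform estimate and Lemma 2 show that $(m,v,b)$ for the output tends to the minimizer of $\mathcal R$.

**(b)** The first row sum is asymptotically $\mathcal N(0,\theta^2)$. Outside an event of arbitrarily small probability, we may therefore condition on $M$ with $|s_1|\asymp1$, $\sigma=O(1)$ and $\|M\|_{\max}\lesssim\sqrt{L/n}$. The case $1<\gamma<4/3$ is Theorem 2(b).

Let $4/3<\gamma<3/2$. By Theorem 2(a) and its proof, the output is the $Z$-step at the diffuse vector $w$ in (5). We use the notation of Appendix A. By Lemma 1, the squared weight of the first row is $q=w_1^2=n^{\gamma-2+o(1)}$, and all other coordinates are $O(\sqrt{L/n})$.

The first row of $Q$ therefore equals $(1+o(1))q$ uniformly, and $\|Q\|\lesssim\sqrt n\,q+L$. Since $\sqrt Nq=n^{3\gamma/2-2+o(1)}$ grows polynomially, we have $\sqrt L\|Q\|=o(\sqrt Nq)$ and $\lambda(Q)\asymp\sqrt Nq$. Lemma 3 gives
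$$\|Q\circ H\|+\|Q\circ\Xi^\top\xi\|\lesssim\sqrt L\|Q\|+\eta\lambda(Q)=o(\sqrt Nq).$$
Consequently $W/\|W\|-M/\theta\to0$ and $\|W\|\asymp a\|Q\circ Y\|\asymp\eta$.

It remains to bound the offset. On $\mathcal I$ we have $b=-y_i(K\alpha-\mathbf 1)_i$, and $\|K\alpha-\mathbf 1\|\lesssim\eta\sqrt N$ by (9). Summing over $\mathcal I$ and using (10) gives
$$|\mathcal I|\,|b|\le|y^\top K\alpha|+O(\eta^2N).$$
Because $y\perp e$ and $y\perp\xi$,
$$y^\top K\alpha=a\,y^\top\Gamma(Q\circ Y)+a\,y^\top(K-\tau I)\xi=o(N\|W\|)+O(\eta^2N).$$
Here we used (9), and Lemma 3(iv) at a net point approximating $Q$. Since $\eta\asymp\|W\|$ and $\eta\to0$, we get $b=o(\|W\|)$. By (2), the error tends to $\varepsilon_*$. ∎
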